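# Optimal Pure Differential Privacy for KL Divergence Minimization over Convex and Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given sensitive records $x_1,\dots,x_N$, we study the private minimization of a logarithmic loss $-\sum_i\log g_{x_i}(y)$ over a convex body in $\mathbb R^d$, where each $g_z$ is nonnegative and concave. This covers KL divergence minimization for histograms and mixtures, portfolio selection, and exp-concave losses in general. We show that one draw from the $\rho$-posterior of Baraud and Birgé is $\varepsilon$-differentially private and has expected excess loss at most $16d/\varepsilon$. No bound on the loss or its gradient is needed, and the rate is optimal on every convex body. For $\varepsilon\le1$, the same draw has excess population risk $O(d/(\varepsilon N))$ under any data distribution. We then determine the optimal private excess risk relative to the best $k$-sparse mixture of $M$ arbitrary densities, which is of order $k\log^2(eM/k)/(\varepsilon N)$. In particular, competing privately with the best of $M$ densities costs $\log^2M/(\varepsilon N)$, compared with $\log M/N$ without privacy.

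## 1 Introduction

Fitting a probabilistic model usually means minimizing a logarithmic loss. This loss is awkward for differential privacy, because a single record with small likelihood can change the loss and its gradient by an arbitrary amount. The standard methods of private optimization calibrate their noise to a bound on one of these two quantities.

Ponnoprat (2023) studied this difficulty for histograms. In that case the exponential mechanism with the KL loss draws from a Dirichlet distribution. The draw satisfies Rényi differential privacy, but it is not $\varepsilon$-differentially private for any $\varepsilon$. The analysis uses the closed form of the Dirichlet density and a vector of counts with bounded sensitivity. Neither is available for the weights of a general mixture. This leaves a basic question: *what does it cost to minimize the KL divergence privately over a general model, and does the unboundedness of the loss add to that cost?*

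The usual remedy is to stay away from the boundary of the parameter set $K\subset\mathbb R^d$. Shrinking $K$ toward its centroid by a factor $1-1/N$ increases the optimal total loss by $O(1)$ and confines each record's loss to an interval of length $O(\log(Nd))$. The exponential mechanism then has excess loss $O(d\log(Nd)/\varepsilon)$. For a choice among $M$ densities, the same idea gives $O(\log M\log(MN)/\varepsilon)$. Both bounds diverge with $N$, whereas bounded losses cost only $d/\varepsilon$ and $\log M/\varepsilon$.

We settle the question for convex and sparse models, and the two answers differ. For convex models, unboundedness costs nothing. For sparse models it costs exactly one logarithmic factor, which does not depend on $N$.

### 1.1 Overview of our results

**§3 Privacy.** We replace the log-likelihood ratio in the exponential mechanism by a bounded function, which gives the $\rho$-posterior. A draw from it is $\varepsilon$-differentially private, and its density is log-concave (Theorem 1).

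**§4 Utility.** Although the mechanism sees the data only through bounded terms, it controls the unbounded loss. Its expected excess loss is at most $16d/\varepsilon$ on every dataset (Theorem 2). Its expected excess risk is at most $94d/(\varepsilon(N+1))$ under every distribution (Theorem 3).

**§5 Aggregation and optimality.** We extend both bounds to unions of convex models (Theorem 4). We prove matching lower bounds for every convex body and for sparse mixtures (Theorem 5). This gives the optimal rates of private model, sparse and convex aggregation in KL divergence (Corollary 6).

### 1.2 Notations

The set $K\subset\mathbb R^d$ is compact and convex with nonempty interior $K^\circ$. For convex sets of lower dimension, interior and volume are taken in the affine hull. The probability simplex in $\mathbb R^M$ is $S^{M-1}$, and $u_+=\max(u,0)$. The letters $c,C$ denote positive universal constants.

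## 2 Background and related work

### 2.1 Privacy model

Datasets $x,x'\in\mathcal X^N$ are *neighboring* if one is obtained from the other by replacing one record.

**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]$ for all neighboring $x,x'$ and all events $E$.

We use the following standard facts (McSherry & Talwar, 2007; Dwork & Roth, 2014).

**Lemma 1.**

1. If datasets differ in $m$ records, the inequality above holds with $e^{m\varepsilon}$.
2. Privacy parameters add under adaptive composition. If the mechanisms use disjoint parts of the data, the largest parameter suffices.
3. If $|S_x(y)-S_{x'}(y)|\le\Delta$ for all $y$ and all neighboring $x,x'$, then sampling with density proportional to $e^{-\varepsilon S_x(y)/(2\Delta)}$ is $\varepsilon$-DP. On a set of $J$ points, the expected score is at most $\min S_x+2\Delta\log J/\varepsilon$.

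### 2.2 Logarithmic losses

**Definition 2.2.** A loss is *admissible* if $\ell(z,y)=-\log g_z(y)$, where $g_z:K\to[0,\infty)$ is continuous, concave and not identically zero for each $z\in\mathcal X$, and $g_z(y)$ is measurable in $z$.

The loss is finite on $K^\circ$ and may be infinite on the boundary. For a dataset $x$ and a distribution $P$, write
$$L_x(y)=\sum_i\ell(x_i,y),\qquad R(y)=\mathbb E_{z\sim P}\,\ell(z,y),\qquad g_i=g_{x_i}.$$
Rescaling $g_z$ changes neither our algorithms nor any excess loss, so we may assume $g_z\le 1$ and $\max_Kg_z=1$. By concavity, $\ell(\cdot,y)$ is then bounded for each $y\in K^\circ$. Thus $R$ is well defined without any assumption on $P$.

**Applications.**

1. **Histograms.** Take $g_z(y)=y_z$ on the simplex. Then $L_x(y)-\min L_x$ is $N$ times the KL divergence from the empirical distribution to $y$. This is the task of Ponnoprat (2023).
2. **Mixtures.** Given densities $p_1,\dots,p_M$, take $g_z(y)=p_y(z)=\sum_jy_jp_j(z)$. Then $R(y)-R(v)=D_{\rm KL}(P\|p_y)-D_{\rm KL}(P\|p_v)$ whenever the last term is finite. The supports of the $p_j$ may differ.
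3. **Other concave models.** Examples are log-optimal portfolios, with $g_z(y)=\langle z,y\rangle$; quantum tomography, with $g_z(y)=\operatorname{tr}(E_zy)$ on density matrices; and Nash social welfare with concave utilities.
4. **Exp-concave losses.** If $\ell$ is continuous and $e^{-\eta\ell}$ is concave, then $\eta\ell$ is admissible. All our upper bounds apply with an extra factor $1/\eta$.

### 2.3 A bounded substitute for the logarithm

For $t\ge0$, let
$$h(t)=\frac{\sqrt t-1}{\sqrt t+1}\in[-1,1).$$
Direct differentiation gives
$$h'(t)=\frac1{\sqrt t(1+\sqrt t)^2},\qquad th'(t)=\frac{1-h(t)^2}{4},\qquad -\frac{h''(t)}{h'(t)}=\frac1{2t}+\frac1{\sqrt t(1+\sqrt t)}\ge h'(t).\tag{1}$$
Hence $h$ and $e^h$ are increasing and concave, and $h'(0+)=\infty$. For fixed $b\ge0$, the function $a\mapsto h(b/a)=2\sqrt b/(\sqrt a+\sqrt b)-1$ is convex and nonincreasing on $(0,\infty)$.

### 2.4 Related work

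The distribution that we sample is the $\rho$-posterior of Baraud & Birgé (2020), who introduced it for robustness and proved its concentration in Hellinger distance. Baraud & Birgé (2018) also relate $\rho$-estimators to maximum likelihood on convex models. Hellinger bounds do not control the KL divergence when likelihood ratios are unbounded. Our main new ingredient, Lemma 2, supplies that control.

Posterior sampling is private for bounded log-likelihoods (Wang et al., 2015), and under relaxed definitions for Lipschitz losses and certain exponential families (Minami et al., 2016; Geumlek et al., 2017; Gopi et al., 2022). Jewson et al. (2023) obtain pure privacy from another robust posterior, based on the $\beta$-divergence, for bounded densities.

Bassily et al. (2014) proved that the optimal excess loss under pure privacy is of order $GDd/\varepsilon$ for $G$-Lipschitz convex losses on sets of diameter $D$. Lowy (2026) treats gradients with bounded moments. Admissible losses need not satisfy either assumption. Bun et al. (2019) select among $M$ distributions in total variation distance, at a privacy cost linear in $\log M$.

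Two works are closest to our statistical results. Ye et al. (2025) found the private minimax KL risk $\log(1+M/(\varepsilon N))$ for distributions on $M$ symbols, using noisy counts. Compton et al. (2026) found the non-private rates for mixtures of arbitrary densities, including $M/N$ in expectation for well-specified models, with additional logarithms under misspecification. Our bounds are private, allow arbitrary densities, and do not require a correct model.

Our proofs borrow several ideas:

- the dimension bound for log-concave Gibbs distributions (Kalai & Vempala, 2006);
- leave-one-out analysis of exp-concave losses (Koren & Levy, 2015);
- mixing with a preliminary estimate to bound density ratios (Compton et al., 2026);
- averaging two selected models (Audibert, 2007) and localized priors (Catoni, 2007);
- packing lower bounds (Hardt & Talwar, 2010).

## 3 Main privacy mechanism

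### 3.1 The $\rho$-posterior mechanism

The excess loss at $y$ can be written as $\max_{y'}\sum_i\log(g_i(y')/g_i(y))$. The mechanism replaces the logarithm in this expression by $h$.

> **Algorithm 1: the $\varepsilon$-DP $\rho$-posterior mechanism**
>
> **Input:** a dataset $x$ and an admissible loss on $K$. **Parameter:** $\varepsilon>0$.
>
> 1. Let $r=\varepsilon/4$.
> 2. For $y\in K^\circ$, let $\displaystyle s_x(y)=\max_{y'\in K}\sum_ih\left(\frac{g_i(y')}{g_i(y)}\right)$.
> 3. Output $\hat y$ drawn from the density proportional to $e^{-rs_x(y)}$ on $K^\circ$.

Taking $y'=y$ shows that $0\le s_x\le N$, so the density is well defined.

### 3.2 Privacy guarantee

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP, and $s_x$ is convex.*

The proof is in Appendix A.

**Remark 1.** The output density is log-concave, and evaluating $s_x$ is a concave maximization problem. The mechanism is equivariant under affine changes of coordinates and has no parameter other than $\varepsilon$.

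## 4 Utility

Let $y^*$ minimize $L_x$. For $y\in K^\circ$, define
$$a_i(y)=\frac{g_i(y)}{g_i(y^*)},\qquad A_x(y)=3\sum_i\left(a_i(y)^{-1/3}-1\right).$$
Since $3(a^{-1/3}-1)\ge-\log a$, we have $A_x(y)\ge L_x(y)-L_x(y^*)\ge0$.

**Theorem 2.** *For every admissible loss, every dataset and every $\varepsilon>0$, Algorithm 1 satisfies*
$$\mathbb E\,L_x(\hat y)-\min_KL_x\le\mathbb E\,A_x(\hat y)\le\frac{16d}{\varepsilon}.$$

The usual analysis of the exponential mechanism bounds the value of the score. That is not enough here, since $s_x$ is bounded and $L_x$ is not. We instead compare the loss with the *slope* of the score.

**Lemma 2.** *Suppose that $s_x$ and all $g_i$ are differentiable at $y\in K^\circ$. Let $y'$ be any maximizer in the definition of $s_x(y)$, and let $h_i=h(g_i(y')/g_i(y))$. Then*
$$\langle\nabla s_x(y),y-y^*\rangle\ge\frac14A_x(y)+\frac12\sum_ih_i^2.$$

The left side has expectation at most $d/r$, which gives Theorem 2. Both proofs are in Appendix B. The second term on the right controls the effect of deleting a record, and leads to the next result.

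**Theorem 3.** *Let $0<\varepsilon\le1$. For every admissible loss and every distribution $P$, Algorithm 1 run on $x\sim P^N$ satisfies*
$$\mathbb E\,R(\hat y)-\min_KR\le\frac{94d}{\varepsilon(N+1)}.$$

The proof is in Appendix C. For any $M$ densities and any $P$, the theorem gives
$$\mathbb E\,D_{\rm KL}(P\|p_{\hat y})\le\min_{y\in S^{M-1}}D_{\rm KL}(P\|p_y)+\frac{94(M-1)}{\varepsilon(N+1)}.$$
Ponnoprat (2023) asked for finite-sample bounds of this kind for the Dirichlet mechanism on a finite alphabet. Algorithm 1 has such a bound for every mixture model, under pure privacy.

## 5 Aggregation and optimality

### 5.1 Unions of convex models

Let $K_1,\dots,K_J\subset K$ be nonempty compact convex sets, each of dimension less than $k$. Fix $H\ge k+\log J$. We want to compete with the best point of $\bigcup_jK_j$ at a cost governed by $H$, which may be much smaller than $d$.

> **Algorithm 2: private aggregation**
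>
> **Parameter:** $\varepsilon_0>0$. Let $\gamma=(4+d/H)^{-1}$ and $B=5\log(1/\gamma)$.
>
> 1. Draw $y_0$ by Algorithm 1 on $K$, with parameter $\varepsilon_0$.
> 2. Define the clipped loss
> $$\tilde\ell(z,y)=-\log\min\left\{(1-\gamma)g_z(y)+\gamma g_z(y_0),\ \gamma^{-4}g_z(y_0)\right\},$$
> and let $\tilde L_x(y)=\sum_i\tilde\ell(x_i,y)$.
> 3. Draw $j$ with probability proportional to $\exp\left(-\frac{\varepsilon_0}{2B}\min_{K_j}\tilde L_x\right)$. Draw $j'$ in the same way, with fresh randomness.
> 4. Output $\hat y$ drawn by Algorithm 1 on $\operatorname{conv}(K_j\cup K_{j'}\cup\{y_0\})$, with the original loss and parameter $\varepsilon_0$.

**Theorem 4.** *Let the loss be admissible, let $0<\varepsilon\le1$, and put $\Psi=H\log(4+d/H)$.*

*(a) If all four draws use the whole dataset and $\varepsilon_0=\varepsilon/4$, then Algorithm 2 is $\varepsilon$-DP and*
$$\mathbb E\,L_x(\hat y)\le\min_{\bigcup_jK_j}L_x+\frac{C\Psi}{\varepsilon}.$$

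*(b) If the four draws use disjoint parts of size $\lfloor N/4\rfloor\ge1$ and $\varepsilon_0=\varepsilon$, then Algorithm 2 is $\varepsilon$-DP and, for every $P$,*
$$\mathbb E\,R(\hat y)\le\min_{\bigcup_jK_j}R+\frac{C\Psi}{\varepsilon N}.$$

The proof is in Appendix D. It uses the moment bound on $A_x$ from Theorem 2, which allows a clipping level that is independent of $N$.

### 5.2 Lower bounds

A point of $S^{M-1}$ is *$k$-sparse* if it has at most $k$ nonzero coordinates.

**Theorem 5.** *Let $0<\varepsilon\le1$.*

*(a) Every convex body $K\subset\mathbb R^d$ carries an admissible loss with the following property. For every $N\ge d/\varepsilon$ and every $\varepsilon$-DP mechanism, some dataset satisfies*
$$\mathbb E\,L_x(\hat y)-\min_KL_x\ge\frac d{30\varepsilon}.$$

*(b) Let $M\ge2$, $1\le k\le M$ and $N\ge4k\log(eM/k)/\varepsilon$. There are $M$ distributions on a finite set such that every $\varepsilon$-DP mechanism with values in $S^{M-1}$ satisfies*
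$$\mathbb E_{x\sim p_v^N}\,D_{\rm KL}(p_v\|p_{\hat y})\ge\frac{c\,k\log^2(eM/k)}{\varepsilon N}$$
*for some $k$-sparse $v$. It also satisfies $\mathbb E\,L_x(\hat y)-L_x(v)\ge c\,k\log^2(eM/k)/\varepsilon$ for some dataset $x$ and some $k$-sparse $v$.*

The proof is in Appendix E. Part (a) shows that Theorem 2 is optimal on every convex body.

**Corollary 6.** *Let $\varepsilon,M,k,N$ be as in Theorem 5(b). In the worst case over dictionaries of $M$ densities, the minimax $\varepsilon$-DP excess risk relative to the best $k$-sparse mixture is*
$$\Theta\left(\frac{k\log^2(eM/k)}{\varepsilon N}\right).$$
*The rate is the same for well-specified models, for misspecified models, and for the average empirical loss.*

*Proof.* Apply Theorem 4 to the $\binom Mk$ faces of the simplex with $k$ vertices, taking $d=M-1$ and $H=2k\log(eM/k)$. Theorem 5(b) gives the lower bounds. ∎

At $k=M$ the rate is $M/(\varepsilon N)$. At $k=1$ it is $\log^2M/(\varepsilon N)$, while the non-private progressive mixture attains $\log M/(N+1)$ (Yang & Barron, 1999). Thus privacy with $\varepsilon=1$ preserves the rate of convex aggregation but changes the rate of model aggregation.

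## 6 Conclusion

One draw from a log-concave $\rho$-posterior minimizes any admissible loss at the optimal rate under pure differential privacy. Together with a private selection step, it also gives the optimal rates of private aggregation in KL divergence.

Our bounds hold in expectation and assume exact sampling, and Algorithm 2 enumerates its $J$ models. We have not addressed optimal tail bounds or running times.

**Broader Impact Statement.** An approximate sampler need not preserve pure privacy, so an implementation requires its own analysis. The lower bounds arise from rare records, and the people those records describe may bear most of the loss in accuracy.

## A Proof of Theorem 1

Since $|h|\le1$, replacing a record changes $s_x(y)$ by at most $2$. Lemma 1 gives privacy.

For fixed $y'$, each term $h(g_i(y')/g_i(y))$ is a convex nonincreasing function of the concave function $g_i(y)$, so it is convex in $y$. Sums and maxima preserve convexity. ∎

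## B Proofs of Lemma 2 and Theorem 2

For $v\in K$ and $t\in(0,1)$, concavity of the $g_i$ and optimality of $y^*$ give
$$\sum_i\log\left(1-t+t\,\frac{g_i(v)}{g_i(y^*)}\right)\le0.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\sum_i\left(\frac{g_i(v)}{g_i(y^*)}-1\right)\le0\qquad\text{for all }v\in K.\tag{2}$$

**Proof of Lemma 2.** Write $a_i=a_i(y)$ and $b_i=g_i(y')/g_i(y^*)$. Comparing the maximizer $y'$ with $(1-t)y'+ty^*$ and using concavity of the $g_i$ gives
$$\sum_ih\left(\frac{(1-t)b_i+t}{a_i}\right)\le\sum_ih\left(\frac{b_i}{a_i}\right).$$
Since $h'(0+)=\infty$, this forces every $b_i$ to be positive. Let
$$w_i=\frac{b_i}{a_i}\,h'\left(\frac{b_i}{a_i}\right)=\frac{\sqrt{a_ib_i}}{(\sqrt{a_i}+\sqrt{b_i})^2}=\frac{1-h_i^2}4.$$
Differentiating at $t=0$ yields
$$\sum_iw_i\left(\frac1{b_i}-1\right)\le0.\tag{3}$$

The function $s_x(\cdot)-\sum_ih(g_i(y')/g_i(\cdot))$ is nonnegative and vanishes at $y$, so its gradient vanishes there. By concavity of the $g_i$,
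$$\langle\nabla s_x(y),y-y^*\rangle=\sum_iw_i\frac{\langle\nabla g_i(y),y^*-y\rangle}{g_i(y)}\ge\sum_iw_i\left(\frac1{a_i}-1\right).$$
To the right side we add two nonpositive quantities: the sum in (3), and one quarter of the sum in (2) with $v=y'$. This gives
$$\langle\nabla s_x(y),y-y^*\rangle\ge\sum_i\left[w_i\left(\frac1{a_i}+\frac1{b_i}\right)-2w_i+\frac{b_i-1}4\right].$$
Now $-2w_i=(h_i^2-1)/2$, and
$$w_i\left(\frac1{a_i}+\frac1{b_i}\right)=\frac{a_i+b_i}{\sqrt{a_ib_i}\,(\sqrt{a_i}+\sqrt{b_i})^2}\ge\frac1{2\sqrt{a_ib_i}}.$$
The $i$-th bracket is therefore at least
$$\frac14\left(\frac1{\sqrt{a_ib_i}}+\frac1{\sqrt{a_ib_i}}+b_i-3\right)+\frac{h_i^2}2\ge\frac34\left(a_i^{-1/3}-1\right)+\frac{h_i^2}2,$$
by the AM–GM inequality. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\mu$ be the law of the output, and let $y_t=(1-t)y+ty^*$ for $0<t\le1/2$. The map $y\mapsto y_t$ sends $K^\circ$ into itself and has Jacobian $(1-t)^d$. Hence
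$$\mathbb E_\mu\,e^{r(s_x(y)-s_x(y_t))}=\frac{\int e^{-rs_x(y_t)}\,dy}{\int e^{-rs_x(y)}\,dy}\le(1-t)^{-d}.$$
By Jensen's inequality,
$$\mathbb E_\mu\,\frac{s_x(y)-s_x(y_t)}t\le\frac d{rt}\log\frac1{1-t}.$$
The quotient on the left is at least $-2N$ at $t=1/2$. By convexity, it increases as $t\downarrow0$. Convex and concave functions are differentiable almost everywhere, so monotone convergence gives
$$\mathbb E_\mu\langle\nabla s_x(y),y-y^*\rangle\le d/r.\tag{4}$$
Lemma 2 now gives $\mathbb E_\mu A_x\le4d/r=16d/\varepsilon$. ∎

## C Proof of Theorem 3

**Lemma 3.** *Let $f_1,\dots,f_n:K\to[-1,1]$ be continuous, with each $e^{f_i}$ concave. There is a maximizer $v_0$ of $\sum_if_i$ for which the numbers*
$$G_i=\max_{v\in K}\sum_{j\ne i}\left(f_j(v)-f_j(v_0)\right)$$
*satisfy $\sum_iG_i^2\le68d$.*

*Proof.* Suppose first that the functions are smooth on a neighborhood of $K$, and let $v_0$ be any maximizer. Optimality gives $\sum_{j\ne i}(f_j(v)-f_j(v_0))\le f_i(v_0)-f_i(v)$, so $0\le G_i\le2$.

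For $v\in K$, put $u_j=\langle\nabla f_j(v_0),v-v_0\rangle$. Then $\sum_ju_j\le0$. Concavity of $e^{f_j}$ gives $u_j>-1$ and
$$f_j(v)-f_j(v_0)\le\log(1+u_j)\le u_j-\frac{u_j^2}{2(1+|u_j|)}.$$
As $v$ varies, the vector $u$ stays in a fixed subspace of dimension at most $d$. Let $\tau_i$ be the diagonal entries of the orthogonal projection onto that subspace. Then $\sum_i\tau_i\le d$ and $u_i^2\le\tau_i\|u\|_2^2$.

If $\tau_i>1/17$, then $G_i^2\le4\le68\tau_i$. Otherwise, put $\kappa^2=\tau_i/(1-\tau_i)\le1/16$ and $\sigma^2=\sum_{j\ne i}u_j^2$. Since $\sum_{j\ne i}u_j\le|u_i|\le\kappa\sigma$,
$$\sum_{j\ne i}\left(f_j(v)-f_j(v_0)\right)\le\kappa\sigma-\frac{\sigma^2}{2(1+\sigma)}.$$
The right side is nonpositive if $\sigma\ge1$. It is at most $\kappa\sigma-\sigma^2/4\le\kappa^2$ if $\sigma\le1$. Thus $G_i^2\le\kappa^4\le\tau_i$. Summing over $i$ proves the smooth case.

In general, compose each $e^{f_i}$ with a slight contraction toward an interior point, and then mollify. This gives smooth concave functions with values in $[1/e,e]$ that converge uniformly to $e^{f_i}$ on $K$. A subsequence of the corresponding maximizers converges to a maximizer $v_0$ of $\sum_if_i$, and the bound passes to the limit. ∎

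**Proof of Theorem 3.** Fix a dataset $x$ with $N+1$ records. Let $s,\mu$ be the score and output law for $x$. Let $s_i,\mu_i$ be those for $x$ with record $i$ deleted.

Fix a point $y$ as in Lemma 2. By (1), Lemma 3 applies to $f_i(v)=h(g_i(v)/g_i(y))$. Taking $y'=v_0$, we have $s_i(y)-s(y)=G_i-h_i$. Lemmas 2 and 3 then give
$$\sum_i\left(s_i(y)-s(y)\right)^2\le2\sum_ih_i^2+2\sum_iG_i^2\le4\langle\nabla s(y),y-y^*\rangle+136d.$$

Put $W_i=r(s-s_i)$, so that $|W_i|\le r\le1/4$ and
$$\frac{d\mu_i}{d\mu}=\frac{e^{W_i}}{\mathbb E_\mu e^{W_i}}\le e^{1/2}.\tag{5}$$
The KL divergence is at most the $\chi^2$ divergence, so
$$D_{\rm KL}(\mu_i\|\mu)\le\frac{\operatorname{Var}_\mu(e^{W_i})}{(\mathbb E_\mu e^{W_i})^2}\le e^{2r}\,\mathbb E_\mu(e^{W_i}-1)^2\le e\,\mathbb E_\mu W_i^2.$$
Together with (4), this gives
$$\sum_iD_{\rm KL}(\mu_i\|\mu)\le e(4r+136r^2)d\le26d.$$

The Donsker–Varadhan inequality states that $\mathbb E_{\mu_i}F\le D_{\rm KL}(\mu_i\|\mu)+\log\mathbb E_\mu e^F$. Apply it with $F=-\frac13\log a_i$, and use $\log u\le u-1$ and Theorem 2:
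$$\sum_i\mathbb E_{\mu_i}[-\log a_i]\le78d+\mathbb E_\mu A_x\le\frac{94d}\varepsilon.\tag{6}$$
The left side equals $\sum_i\mathbb E_{\mu_i}\ell(x_i,y)-\min L_x$.

Now let $x\sim P^{N+1}$. Since $x_i$ is independent of $\mu_i$, each term $\mathbb E_{\mu_i}\ell(x_i,y)$ has expectation $\mathbb E R(\hat y)$. Also $\mathbb E\min L_x\le(N+1)\min R$. Dividing (6) by $N+1$ finishes the proof. ∎

## D Proof of Theorem 4

### D.1 The clipped loss

The function $e^{-\tilde\ell(z,\cdot)}$ is concave. Since $\tilde\ell(z,y)-\ell(z,y_0)$ lies in $[-4\log(1/\gamma),\log(1/\gamma)]$, the score $\min_{K_j}\tilde L_x-L_x(y_0)$ has sensitivity at most $B$. Subtracting $L_x(y_0)$ does not change the probabilities in Step 3. Both privacy claims therefore follow from Lemma 1 and Theorem 1.

The convex hull in Step 4 has dimension at most $2k$. It contains $y_0\in K^\circ$, so the loss is admissible on it. By concavity,
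$$\ell\left(z,(1-\gamma)y+\gamma y_0\right)\le\tilde\ell(z,y).\tag{7}$$

Let $\phi(a)=3a^{-1/3}+a-4$, which is nonnegative by the AM–GM inequality. By (2),
$$\sum_i\phi(a_i(y))\le A_x(y).\tag{8}$$

**Lemma 4.** *Let $v\in K$, $a=g_i(y_0)/g_i(y^*)$ and $b=g_i(v)/g_i(y^*)$. Then*
$$\tilde\ell(x_i,v)\le\ell(x_i,v)+\gamma\left(\phi(a)-\log a+b-1\right).$$

*Proof.* We may assume $b>0$. If the first term attains the minimum defining $\tilde\ell$, then
$$\tilde\ell(x_i,v)-\ell(x_i,v)=-\log(1-\gamma+\gamma a/b)\le\gamma\log(b/a).$$
If the second term attains it, then $b\ge a$ and the difference is $\log(\gamma^4b/a)$. In both cases,
$$\tilde\ell(x_i,v)-\ell(x_i,v)\le\gamma\log\frac ba+3\left(\log(\gamma a^{-1/3})\right)_++\left(\log(\gamma b)\right)_+.$$
We use $\log u\le u/e$ and $1/\gamma\ge4$. If $w=a^{-1/3}\ge1/\gamma$, then
$$3\log(\gamma w)\le3\gamma w/e\le\gamma(3w-4)\le\gamma\phi(a).$$
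If $b\ge1/\gamma$, then
$$\log(\gamma b)\le\gamma b/e\le\gamma(b-1-\log b).$$
The final expressions in these two displays are always nonnegative, so they bound the two positive parts in all cases. Adding the three terms proves the lemma. ∎

### D.2 Part (a)

Let $v$ minimize $L_x$ over $\bigcup_jK_j$. Sum Lemma 4 over $i$ and apply (2), (8) and Theorem 2. Since $\gamma d\le H$,
$$\mathbb E\,\tilde L_x(v)\le L_x(v)+2\gamma\,\mathbb E A_x(y_0)\le L_x(v)+32H/\varepsilon_0.$$
By Lemma 1, the selected index satisfies
$$\mathbb E\min_{K_j}\tilde L_x\le\mathbb E\,\tilde L_x(v)+2B\log J/\varepsilon_0.$$
By (7), the minimum of $L_x$ over the hull in Step 4 is at most $\min_{K_j}\tilde L_x$. By Theorem 2, Step 4 adds at most $32k/\varepsilon_0$. The total excess is at most $(64+2B)H/\varepsilon_0\le C\Psi/\varepsilon$. ∎

### D.3 Part (b)

Let $n=\lfloor N/4\rfloor$ and $\tilde R(y)=\mathbb E_{z\sim P}\,\tilde\ell(z,y)$. Let $v$ minimize $R$ over $\bigcup_jK_j$. We may assume $R(v)<\infty$.

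**Step 1: the cost of clipping.** Take $n+1$ independent records. For each $i$, apply Lemma 4 with $y_0\sim\mu_i$, in the notation of Appendix C, and sum over $i$.

The terms $b-1$ have nonpositive sum by (2). The terms $-\log a$ contribute at most $94d/\varepsilon$ by (6). The terms $\phi(a)$ contribute at most $16e^{1/2}d/\varepsilon$ by (5), (8) and Theorem 2. Taking expectations over the records gives
$$\mathbb E\,\tilde R(v)\le R(v)+\frac{121H}{\varepsilon n}.\tag{9}$$

**Step 2: two inequalities for bounded losses.** In Steps 2–4 we condition on $y_0$. Let $x$ be the part of the sample used to draw $j$, and put $t=1/(12B)$. We write $Pu=\mathbb E_{z\sim P}\,u(z)$.

For $y,y'\in K$, let $u=\tilde\ell(\cdot,y)-\tilde\ell(\cdot,y')$, so that $|u|\le B$. Integrating $\tanh w\ge w/(1+w)$ gives $\log\cosh(u/2)\ge u^2/(8+4|u|)\ge tu^2$. Since $e^{-\tilde\ell}$ is concave,
$$\tilde R\left(\frac{y+y'}2\right)\le\frac{\tilde R(y)+\tilde R(y')}2-t\,Pu^2.\tag{10}$$
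The inequality $e^w\le1+w+w^2$ for $|w|\le1$ gives
$$\mathbb E\exp\left(\pm t\sum_i\left(u(x_i)-Pu\right)\right)\le\exp(nt^2Pu^2).\tag{11}$$

**Step 3: overfitting within one model.** For $1\le m\le J$, let $v_m$ minimize $\tilde R$ on $K_m$. On $K_m$, define
$$X(y)=\tilde L_x(v_m)-\tilde L_x(y),\qquad D(y)=n\left(\tilde R(y)-\tilde R(v_m)\right),\qquad X_m^*=\max_{K_m}X.$$
With $y'=v_m$, inequality (10) gives $ntPu^2\le D(y)/2$. Then (11) gives
$$\mathbb E\,e^{tX(y)}\le e^{-tD(y)/2},\qquad\mathbb E\,e^{-tX(y)}\le e^{3tD(y)/2}.\tag{12}$$
For a continuous concave function $f$ on $K_m$, contracting by $1/2$ toward a maximizer shows that
$$\int e^{f/2}\le2^k\,e^{-(\max f)/2}\int e^f.\tag{13}$$
Here integrals are over $K_m$, with unit mass if $K_m$ is a point. Put
$$Z=\int e^{-tD},\qquad U=\frac1Z\int e^{tX},\qquad V=\frac1Z\int e^{-tX-3tD}.$$
By (12), and (13) with $f=-tD$, we have $\mathbb EU\le2^k$ and $\mathbb EV\le1$. Hölder's inequality and (13) with $f=tX$ give
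$$Z\le\left(\int e^{tX/2}\right)^{2/3}(ZV)^{1/3}\le Z\left(2^ke^{-tX_m^*/2}U\right)^{2/3}V^{1/3}.$$
Rearranging and applying Hölder's inequality again, we get $\mathbb E\,e^{tX_m^*/3}\le2^{4k/3}\le e^k$. Consequently,
$$\mathbb E\max_mX_m^*\le\frac3t(k+\log J)\le36BH.$$
Together with Lemma 1, this gives
$$\mathbb E\,\tilde L_x(v_j)\le\mathbb E\min_{K_j}\tilde L_x+36BH\le n\tilde R(v)+38BH/\varepsilon.\tag{14}$$

**Step 4: averaging two selections.** Let $u_{mm'}=\tilde\ell(\cdot,v_m)-\tilde\ell(\cdot,v_{m'})$. For each fixed $m'$, inequality (11) and Jensen's inequality give
$$\mathbb E\max_m\left[\sum_i\left(Pu_{mm'}-u_{mm'}(x_i)\right)-ntPu_{mm'}^2\right]\le\frac{\log J}t.$$
The index $j'$ is independent of $x$. We may therefore substitute $(m,m')=(j,j')$, and we also have $\mathbb E[n\tilde R(v_{j'})-\tilde L_x(v_{j'})]=0$. It follows that
$$n\,\mathbb E\left[\tilde R(v_j)-tPu_{jj'}^2\right]\le\mathbb E\,\tilde L_x(v_j)+12BH.$$
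Since $j$ and $j'$ have the same law, (10) and (14) show that $\bar v=(v_j+v_{j'})/2$ satisfies
$$\mathbb E\,\tilde R(\bar v)\le\tilde R(v)+\frac{50BH}{\varepsilon n}.\tag{15}$$

**Step 5: the final draw.** The hull used for the last draw contains $(1-\gamma)\bar v+\gamma y_0$. By (7), this point has risk at most $\tilde R(\bar v)$. The last draw uses fresh data, so Theorem 3, (15) and (9) give
$$\mathbb E\,R(\hat y)\le R(v)+\frac{188k+50BH+121H}{\varepsilon n}\le R(v)+\frac{C\Psi}{\varepsilon N}.\qquad∎$$

## E Proof of Theorem 5

### E.1 Part (a)

Let the possible records be the points of $K^\circ$ and a blank record with $g\equiv1$. For $v\in K^\circ$, set
$$g_v(y)=1-\inf\{t\ge0:y-v\in t(K-v)\}.$$
This function is continuous and concave, takes values in $[0,1]$ on $K$, and equals $1$ at $v$. Moreover, $g_v(y)\ge9/10$ exactly when $v\in(10y-K)/9$. For fixed $y$ and uniformly random $v\in K^\circ$, this event has probability at most $9^{-d}$.

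Let $m=\lfloor d/\varepsilon\rfloor\ge d/(2\varepsilon)$. Consider the dataset with $m$ copies of $v$ and $N-m$ blanks, whose minimum loss is $0$. It differs from the all-blank dataset in $m$ records. By Lemma 1, averaging over $v$,
$$\Pr[g_v(\hat y)\ge9/10]\le e^{m\varepsilon}9^{-d}\le(e/9)^d\le1/3.$$
The average excess loss is thus at least $\frac23m\log(10/9)\ge d/(30\varepsilon)$. ∎

### E.2 Part (b)

Put
$$k'=\min\{k,\lfloor M/2\rfloor\},\qquad q=\lfloor M/k'\rfloor,\qquad m=\left\lceil\frac{\log q}{2\varepsilon}\right\rceil,\qquad\tau=\frac{k'm}N.$$
Then $k'\ge k/3$ and $\max\{2,M/(2k)\}\le q\le3M/k$. It follows that $\log q\ge\frac14\log(eM/k)$ and, by the assumption on $N$, that $\tau\le1/2$.

Use the distributions $p_j=(1-\tau)\delta_0+\tau\delta_j$ on $\{0,\dots,M\}$. Take $k'$ disjoint blocks of $q$ indices in $\{1,\dots,M\}$. Choose an index $j_b$ uniformly and independently in each block $b$, and let $v$ be uniform on the chosen indices.

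Give each record a label in $\{0,\dots,k'\}$, independently of these choices. A record with label $0$ equals $0$, and a record with label $b\ge1$ equals $j_b$.

- For the empirical bound, assign each nonzero label to exactly $m$ records.
- For the statistical bound, draw the labels independently, giving each nonzero label probability $m/N$. The records are then a sample from $p_v$.

In both cases the number $m_b$ of records with label $b$ has mean $m$. The quantities $L_x(y)-L_x(v)$ in the first case and $ND_{\rm KL}(p_v\|p_y)$ in the second both equal
$$m\sum_{b=1}^{k'}\log\frac1{k'y_{j_b}}.\tag{16}$$
For $j$ in block $b$, write $y_j=w_b\theta_j$, where $w_b$ is the mass of the block and the $\theta_j$ sum to $1$ within it. If $w_b=0$, take the $\theta_j$ to be uniform. Since $\sum_bw_b\le1$, we have $\sum_b\log(1/(k'w_b))\ge0$. Hence (16) is at least $m\sum_b\log(1/\theta_{j_b})$.

Fix $b$, and condition on all labels and on the indices chosen in the other blocks. Let $\mathbb E_j$ denote expectation over the output when $j_b=j$. Changing $j_b$ changes $m_b$ records, so $\mathbb E_{j'}\theta_j\ge e^{-\varepsilon m_b}\mathbb E_j\theta_j$. With sums taken over block $b$,
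$$1=\frac1q\sum_{j,j'}\mathbb E_{j'}\theta_j\ge\left(1+(q-1)e^{-\varepsilon m_b}\right)\frac1q\sum_j\mathbb E_j\theta_j.$$
We apply Jensen's inequality first to $-\log$, and then to the convex function $u\mapsto\log(1+(q-1)e^{-\varepsilon u})$. Since $e^{\varepsilon m}\le e\sqrt q$, this gives
$$\mathbb E\log\frac1{\theta_{j_b}}\ge\log\left(1+(q-1)e^{-\varepsilon m}\right)\ge\log\left(1+\frac{\sqrt q}{2e}\right)\ge\frac{\log(1+\sqrt q)}{2e}\ge\frac{\log q}{4e}.$$
The expectation of (16) is therefore at least
$$\frac{k'\log^2q}{8e\,\varepsilon}\ge\frac{c\,k\log^2(eM/k)}\varepsilon.$$
In each of the two cases, some choice of $(j_1,\dots,j_{k'})$ attains at least this average. ∎
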